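# Lower bounds and exact iteration counts for long-step algorithms under the random-subspace hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mizuno, Todd and Ye treated the scaled null space in a wide-neighborhood primal-dual algorithm as a random subspace. They obtained an anticipated bound of $O(T\log n)$ iterations for multiplying the duality gap by $e^{-T}$. We determine how far this bound can be improved within that model. Let the subspaces have dimension $\delta n$, with $\delta$ bounded away from 0 and 1. Fix the neighborhood width $\beta$ and the centering parameter, and let $T\ge\log^3n$. If the hypothesis holds at every iteration, their path-following algorithms take $(1+o(1))\,T\sqrt{2\delta(1-\delta)\log n/\beta}$ iterations with probability tending to 1. For polynomially bounded $T$, no choice of centering parameters and step sizes in $[0,1]$ improves the leading term. Their potential reduction algorithm with parameter $\rho\ge n+1$ takes $\Theta(T\max\{\sqrt{\log n},(n/(\rho-n))^{1/3}\})$ iterations, and we find the constant here too. If one subspace in ten may be chosen freely, the order $T\log n$ is best possible. These are theorems about the model, not about a distribution of linear programs.

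## 1 Introduction

Our setting is the primal-dual pair

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. For a strictly feasible pair $(x,s)$, put $\mu=x^Ts/n$ and $v=Xs/\mu$, where $X=\mathrm{diag}(x)$. The central path is given by $v=e$, the vector of ones. Its wide neighborhoods are

$$N_\infty(\beta):\ \|v-e\|_\infty\le\beta,\qquad N_\infty^-(\beta):\ v\ge(1-\beta)e .$$

We count the iterations $N(T)$ needed to multiply the gap by $e^{-T}$. Solving a problem of size $L$ corresponds to $T=\Theta(L)$.

Kojima, Mizuno and Yoshise [5] introduced a primal-dual algorithm that works in a wide neighborhood. Mizuno, Todd and Ye [7] (see also [8]) studied the algorithm that takes the longest step inside either neighborhood. They also studied a variant that minimizes the potential function of Todd and Ye [10], with parameter $\rho=n+\Theta(n^2)$. Besides a worst-case bound of $O(nT)$, they proved an *anticipated* bound of $O(T\log n)$. For this they regarded the scaled null space of $A$ as a random subspace and derived an estimate that then holds with high probability. They counted iterations on the assumption that the estimate holds at least once in every ten. Related analyses are due to the same authors [6] and to Gonzaga and Todd [4].

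Worst-case lower bounds for interior-point methods were given by Todd and Ye [11], Mut and Terlaky [9], and Allamigeon, Benchimol, Gaubert and Joswig [1]. Anstreicher, Ji, Potra and Ye [2] bounded the expected number of iterations of a different algorithm on random linear programs. None of these results decides whether $\log n$ is the right answer in the random-subspace model. We know of no earlier improvement of that bound for these algorithms, and of no lower bound in the model.

In this paper we settle the question. Let $\delta=(n-m)/n$ stay away from 0 and 1, and put

$$\kappa=\delta(1-\delta),\qquad \omega=\sqrt{\frac{2\kappa\log n}{\beta}},\qquad \omega'=\left(\frac{3\kappa(1-2\kappa)\,n}{2(\rho-n)}\right)^{1/3}.$$

Suppose first that the random-subspace hypothesis holds at every iteration. The following statements hold with probability tending to 1.

- For polynomially bounded $T$, every method that takes primal-dual Newton steps in $N_\infty^-(\beta)$, with centering parameters and step sizes in $[0,1]$, needs at least $(\omega-O(1))T$ iterations (Theorem 3).
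- For fixed parameters and $T\ge\log^3n$, the path-following algorithms of [7] take $(1+o(1))\omega T$ iterations (Theorem 5). Thus $\log n$ improves to $\sqrt{\log n}$, and the algorithms are optimal even in the leading constant.
- Under the same conditions and for $\rho\ge n+1$, the potential reduction algorithm takes $(1+o(1))\max\{\omega,\omega'\}T$ iterations (Theorem 13).

The hypothesis cannot be dropped at a fixed fraction of the iterations. We construct subspaces, nine in ten of them random, for which the algorithms need $\Omega(T\log n)$ iterations. The remaining subspaces even satisfy the estimate of [7] (Theorem 12).

The logarithm in [7] allows for the largest second order term to fall on a component of $v$ that is already at the boundary. The main work below is to show that a random step leaves too few components near the boundary for this to be likely at the next step.

Our results have the same status as the anticipated bounds of [7]. In an actual linear program the successive subspaces are rescalings of one another, and we do not claim that any distribution of $(A,b,c)$ satisfies the hypothesis at every iteration. See Dunagan, Spielman and Teng [3] on this limitation of one-step analyses.

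## 2 The algorithms and the hypothesis

For a centering parameter $\gamma$, the search direction solves

$$S\Delta x+X\Delta s=\gamma\mu e-Xs,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta s=0 .$$

Operations on vectors are componentwise, and $\langle z\rangle=e^Tz/n$. Let $U$ be the null space of $AX^{1/2}S^{-1/2}$, of dimension $d=\delta n$. Let $p$ and $q$ be the projections of

$$r=\gamma v^{-1/2}-v^{1/2}$$

on $U$ and $U^\perp$. The second order term is $\xi=-Pq=-\Delta X\Delta s/\mu$, where $P=\mathrm{diag}(p)$. It satisfies

$$\langle\xi\rangle=0,\qquad 4\xi_j=(p_j-q_j)^2-r_j^2\ \ge -r_j^2 .\tag{1}$$

We consider step sizes $\theta\in[0,1]$. A step multiplies $\mu$ by $1-\tau$, where $\tau=(1-\gamma)\theta$. It changes the deviation $w=v-e$ and the slack $\sigma=v-(1-\beta)e$ as follows:

$$w(\theta)=a(\theta)w-b(\theta)\xi,\qquad a(\theta)=\frac{1-\theta}{1-\tau}\le1-\gamma\theta,\qquad b(\theta)=\frac{\theta^2}{1-\tau},\tag{2}$$

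$$(1-\tau)\sigma_j(\theta)=D_j(\theta)-\theta^2\xi_j,\qquad D_j(\theta)=(1-\theta)\sigma_j+\theta\gamma\beta .\tag{3}$$

So the progress of an iteration depends only on $v$, $U$, $\gamma$ and $\theta$. With $R^2=\langle r^2\rangle$ and $V=\langle w^2/v\rangle=\langle1/v\rangle-1$, we have

$$R^2=(1-\gamma)^2+\gamma^2V\ \ge(1-\gamma)^2 .\tag{4}$$

Now fix $\beta,\gamma\in(0,1)$, and let $\mathcal N$ be one of the two neighborhoods. Let $\bar\theta$ be the largest step in $[0,1]$ that stays in $\mathcal N$. The methods of [7] are these.

**Algorithm 1.** Take $\theta=\bar\theta$.

**Algorithm 2.** With $\mathcal N=N_\infty^-(\beta)$, take the (smallest) minimizer on $[0,\bar\theta]$ of $\psi=\rho\log(x^Ts)-\sum_j\log(x_js_j)$.

A *random subspace* is a $d$-dimensional subspace whose distribution is orthogonally invariant. The starting point is fixed, and our hypothesis is

> **(H)** For each $k$, $U^k$ is a random subspace independent of $v^k$.

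This is the assumption under which Theorem 2 of [7] applies at iteration $k$. That theorem says that, with probability tending to 1,

$$\max_j\xi_j\le3R^2\log n .\tag{5}$$

Hypothesis (H) does not ask for independence between iterations. When each $U^k$ is independent of the whole past, we speak of the *independent model*.

From now on $n$ is large, $\delta\in[\delta_0,1-\delta_0]$, and $\ell=\sqrt{\log n}$. The letters $c,C$ denote positive constants that depend only on $\delta_0$, on $\beta$, and on $\gamma$ when it is fixed. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. All estimates are uniform in $v$.

For fixed $\beta,\gamma\in(0,1)$ and $v\in\mathcal N$, we have $R\le C$ and $r_j^2\le Cv_j$. We record three consequences of (1)–(3).

- The lower constraints read $\xi_j\le D_j(\theta)/\theta^2$, and the right side decreases in $\theta$.
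- The upper constraints of $N_\infty(\beta)$ read $(1-\theta)(1+\beta-v_j)+\theta\gamma\beta+\theta^2\xi_j\ge0$. They hold for all $\theta\le c$.
- For $\theta\le c$,

$$w_j(\theta)\le(1-\gamma\theta/2)\,w_j^++C\theta^2 .\tag{6}$$

Finally, let $t_k=\sum_{i<k}\theta_i$. Suppose that $z_{k+1}\le(1-c\theta_k)z_k+c\theta_kz^*$ and $c\theta_k\le1$ for $k\ge i$, and that $z_i-z^*\le n^{O(1)}$. Then $z_k\le z^*+n^{-2}$ as soon as $t_k-t_i\ge C\log n$. We say that such a bound holds *after one phase*.

## 3 A Gaussian description of $Pq$

In this section $r\ne0$ is any fixed vector, $R^2=\langle r^2\rangle$, and $U$ is a random subspace. We first approximate $\xi$ by a vector with independent components. The starting point is the representation of $p$ in [6, 7].

**Lemma 1** *The subspace $U$ can be coupled with a standard normal vector $g\in R^n$ so that the following holds. Define*

$$\hat\xi_j=\big(\sqrt\kappa Rg_j+(\delta-\tfrac12)r_j\big)^2-\tfrac14r_j^2=\kappa R^2g_j^2+(2\delta-1)\sqrt\kappa Rr_jg_j-\kappa r_j^2 .\tag{7}$$

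*Then w.o.p. $\|g\|_\infty\le\log n$ and $|\xi_j-\hat\xi_j|\le n^{-1/4}(R^2+r_j^2)$ for all $j$.*

**Proof.** The vector $p-q$ has norm $\|r\|$, and its distribution is invariant under the orthogonal maps that fix $r$. Hence

$$p-q=\zeta r+\sqrt{1-\zeta^2}\,\|r\|\,z,$$

where $z$ is uniform on the unit sphere of $r^\perp$. The variable $(1+\zeta)/2=\|p\|^2/\|r\|^2$ has the beta distribution with parameters $d/2$ and $(n-d)/2$. Write $z=g'/\|g'\|$, where $g'$ is the projection of $g$ on $r^\perp$.

By normal and chi-square tail bounds, w.o.p. $|\zeta-(2\delta-1)|$ and $|\,\|g'\|/\sqrt n-1|$ are at most $n^{-2/5}$, while $\|g\|_\infty$ and $|g^Tr|/\|r\|$ are at most $\log n$. Therefore

$$p_j-q_j=(2\delta-1)r_j+2\sqrt\kappa Rg_j+O\big(n^{-2/5}(R\log n+|r_j|)\big).$$

Substitution in (1) gives the result. □

We maximize over $r_j$ in (7), with the error term included. This shows that w.o.p.

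$$\xi_j\le CR^2(1+g_j^2),\qquad |\xi_j|\le C\big(R^2(1+g_j^2)+r_j^2\big)\qquad\text{for all }j.\tag{8}$$

Also $\langle\pi(g)\rangle=E\pi(g_1)+o(1)$ w.o.p. for polynomials $\pi$ of bounded degree and coefficients. This follows from Hoeffding's inequality after truncation at $\log n$.

The next lemma is a converse of (5).

**Lemma 2** *Let $I$ be a fixed set of at least $n/\log^3n$ indices, with $r_j^2\le4\ell R^2$ on $I$. Then w.o.p.*

$$\max_{j\in I}\xi_j\ge2\kappa R^2(\log n-C\ell).$$

**Proof.** Consider the event that $g_j^2\ge2\log n-2\ell$ and $(\delta-\frac12)r_jg_j\ge0$. Its probability is at least $ce^{\ell}/(n\ell)$, and these events are independent. So one of them occurs in $I$, except with probability $\exp(-ce^\ell/\ell^7)$. For that index, $\hat\xi_j\ge2\kappa R^2(\log n-\ell)-\ell R^2$. Now apply Lemma 1. □

## 4 A lower bound for all centering parameters and step sizes

In this section $\gamma$ may change from one iteration to the next. We also allow $\beta=1$, in which case the iterates need only be strictly feasible.

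**Theorem 3** *Fix $\beta\in(0,1]$ and assume (H). Let $\gamma_k,\theta_k\in[0,1]$ be chosen in any way that keeps the iterates in $N_\infty^-(\beta)$, possibly with knowledge of $U^k$. If $T$ is bounded by a polynomial in $n$, then w.o.p.*

$$N(T)\ge(\omega-C)\,T .$$

The theorem follows from a bound on one step that is uniform in $\gamma$.

**Lemma 4** *Fix $v\in N_\infty^-(\beta)$, and let $U$ be a random subspace. W.o.p., every pair $(\gamma,\theta)\in[0,1]^2$ that leads to a point of $N_\infty^-(\beta)$ satisfies*

$$\tau\le R\theta\le(1+C/\ell)/\omega .$$

**Proof.** Since $\langle v\rangle=1$, the set $I_0=\{j:v_j\le1+1/\ell\}$ has at least $n/(2\ell)$ elements. For any $r$, at most $n/(4\ell)$ indices have $r_j^2>4\ell R^2$. So for each fixed $r$, Lemma 2 gives w.o.p.

$$\max_{j\in I_0}\xi_j\ge2\kappa R^2(\log n-C\ell).\tag{9}$$

Apply this to an $n^{-2}$-net, of size $O(n^2)$, of the unit vectors in the span of $v^{1/2}$ and $v^{-1/2}$. On unit vectors, $R^2=1/n$ and $\xi_j$ is a 2-Lipschitz function of $r$. Both sides of (9) are homogeneous of degree 2. Hence, with a larger $C$, w.o.p. (9) holds on the whole span, and in particular for all $\gamma$.

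For $j\in I_0$, (3) requires $\theta^2\xi_j\le D_j(\theta)\le\beta+1/\ell$. Together with (9), this bounds $R\theta$. The inequality $\tau\le R\theta$ follows from (4). □

**Proof of Theorem 3.** By (H), Lemma 4 applies at each iteration after conditioning on $v^k$. By a union bound, w.o.p. each of the first $\lceil\omega T\rceil$ iterations has $-\log(1-\tau_k)\le1/(\omega-C)$. □

## 5 A matching bound for the path-following algorithm

From here on, $\beta,\gamma\in(0,1)$ are fixed. No relation between them is needed, so the next result covers the algorithms in both Theorem 5 and Theorem 8 of [7].

**Theorem 5** *Assume (H), and let $\mathcal N$ be $N_\infty(\beta)$ or $N_\infty^-(\beta)$. For Algorithm 1,*

$$N(T)/(\omega T)\to1\quad\text{in probability as }n\to\infty,$$

*uniformly over starting points in $\mathcal N$ and over $T\ge\log^3n$.*

The proof takes six lemmas. In Lemmas 6–9, $v\in\mathcal N$ is fixed and $U$ is a random subspace. Put

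$$\theta^\circ=\frac1{(1-\gamma)\omega},\qquad Y=\langle w^4\rangle^{1/4}.$$

Call $v$ *settled* if $v\le2e$ and $Y\le\ell^{-1/2}$. In that case $|r_j|\le C$, and $R=1-\gamma+O(1/\ell)$ by (4).

**Lemma 6** *W.o.p., $\bar\theta$ is determined by the lower constraints, and*

$$c/\log^2n\le\bar\theta\le(1+C/\ell)\,\theta^\circ,\qquad Y(\theta)\le(1-\gamma\theta/2)Y+C\theta^2\ \text{ for }\theta\le\bar\theta .$$

**Proof.** The upper bound on $\bar\theta$ is Lemma 4, and it makes the upper constraints inactive. The lower bound follows from $D_j(\theta)/\theta^2\ge\gamma\beta/\theta$ and (8). Also (8) and $\langle g^8\rangle\le C$ give $\langle\xi^4\rangle^{1/4}\le C(1+Y)$. Now apply Minkowski's inequality to (2). □

By (6) and Lemma 6, the iterates are settled after one phase, as long as the events of Lemma 6 occur.

We measure how many components lie near the boundary by the convex function

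$$f(\lambda)=\log\sum_j e^{-\lambda\sigma_j}.$$

We also put

$$\lambda(\theta)=\frac1{2\kappa R^2\theta^2},\qquad \lambda_0=\frac{\log n}\beta,\qquad \chi_j=\frac{\xi_j}{2\kappa R^2},\qquad h_j(\theta)=\lambda(\theta)D_j(\theta).$$

The function $h_j$ is decreasing, and (3) becomes

$$(1-\tau)\lambda(\theta)\sigma_j(\theta)=h_j(\theta)-\chi_j .\tag{10}$$

Lemma 4 says that w.o.p. $\lambda(\bar\theta)\ge(1-C/\ell)\lambda_0$.

If $v$ is settled, Lemma 1 gives w.o.p. $|\chi_j-\hat\chi_j|\le1$ for all $j$, where

$$\hat\chi_j=Z_j^2/2-\nu_j,\qquad Z_j=|g_j+m_j|.$$

Here $m_j$ and $\nu_j$ are deterministic, with $|m_j|\le C$ and $0\le\nu_j\le C$. For $\varepsilon\in(0,1)$,

$$E\,e^{(1-\varepsilon)Z_j^2/2}=\varepsilon^{-1/2}e^{(1-\varepsilon)m_j^2/(2\varepsilon)}\le e^{C_0/\varepsilon}.\tag{11}$$

Since $\theta\lambda(\theta)=(\lambda(\theta)/(2\kappa R^2))^{1/2}$, we can fix $c_1>0$ such that

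$$\gamma\beta\,\theta\lambda(\theta)\ge8c_1\ell\quad\text{whenever }\lambda(\theta)\ge\lambda_0/2 .\tag{12}$$

We first show that a small value of $f$ permits a long step.

**Lemma 7** *Let $v$ be settled. Let $\lambda\ge\lambda_0/2$ satisfy $f(\lambda)\le c_1\ell$. Then $\lambda(\bar\theta)\le(1+C_1/\ell)\lambda$ with probability at least $1-e^{-c\ell}$.*

**Proof.** Put $\varepsilon=C_0/(c_1\ell)$, and define $\theta$ by $\lambda(\theta)=(1+C_1/\ell)\lambda$. Then $\theta\le C/\ell$, with $C$ independent of $C_1$. So we can choose $C_1$ with $(1-\varepsilon)(1-\theta)(1+C_1/\ell)\ge1$. By (12),

$$(1-\varepsilon)h_j(\theta)\ge\lambda\sigma_j+4c_1\ell .$$

Markov's inequality and (11) now give

$$\sum_j\Pr\big(\hat\chi_j>h_j(\theta)-1\big)\le\exp\big(1+c_1\ell-4c_1\ell+f(\lambda)\big)\le e^{1-2c_1\ell}.$$

If none of these events occurs and $\|\chi-\hat\chi\|_\infty\le1$, then $\bar\theta\ge\theta$ by (10). □

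The next lemma is the key step. It uses the fact that a step ends no later than the first contact with the boundary.

**Lemma 8** *Let $v$ be settled, and let $f_\theta$ denote the function $f$ at $v(\theta)$. With probability at least $1-e^{-c\ell}$,*

$$f_\theta(\lambda(\theta))\le c_1\ell/2\quad\text{for all }\theta\in(0,\bar\theta].$$

**Proof.** The function $H(\theta)=\sum_j\Pr(\hat\chi_j>h_j(\theta)+1)$ is continuous, with $H(0+)=0$ and $H(1)\ge cn$. Choose $\theta'$ with $H(\theta')=\log^2n$, and put $h_j'=h_j(\theta')+1$.

By independence, some $\hat\chi_j$ exceeds $h_j'$, except with probability $e^{-\log^2n}$. Thus $\bar\theta<\theta'$ w.o.p. For $\theta\le\bar\theta$, the right side of (10) is then nonnegative and at least $h_j'-\hat\chi_j-2$. Hence

$$\sum_je^{-\lambda(\theta)\sigma_j(\theta)}\le e^2\sum_j\min\{1,e^{\hat\chi_j-h_j'}\}.\tag{13}$$

W.o.p. all $\hat\chi_j\le\log^2n$, so the indices with $h_j'>\log^3n$ contribute at most 1 to the last sum.

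For any other index, put $t=(2h_j'+2\nu_j)^{1/2}$. The density of $Z_j$ is $k_je^{-z^2/2}\cosh(m_jz)$ on $z\ge0$, for a normalizing constant $k_j$. Therefore

$$E\big[e^{(Z_j^2-t^2)/2};\,Z_j\le t\big]\le k_j\,t\,e^{-t^2/2}\cosh(m_jt),$$

$$\Pr(Z_j>t)\ge k_j\,\frac{t}{1+t^2}\,e^{-t^2/2}\cosh(m_jt).$$

It follows that

$$E\min\{1,e^{\hat\chi_j-h_j'}\}\le(2+t^2)\Pr(\hat\chi_j>h_j').$$

These expectations sum to at most $C\log^3n\cdot H(\theta')=C\log^5n$. Markov's inequality, applied in (13), completes the proof. □

We also need to control the bulk of the components. Put

$$\varepsilon=\ell^{-1/2},\qquad\lambda_1=(1-2\varepsilon)\lambda_0,\qquad u=(e-v)^+,\qquad W=\langle e^{\lambda_1u}\rangle .$$

**Lemma 9** *Let $v$ be settled. With probability at least $1-2e^{-\sqrt\ell}$,*

$$\log W(\theta)\le(1-\gamma\theta)\log W+C\theta\ell^{3/2}\quad\text{for all }\theta\le\bar\theta .$$

**Proof.** Define $\theta'$ by $\lambda(\theta')=(1-\varepsilon/2)\lambda_0$. Then $\theta'=\Theta(1/\ell)$, and $\bar\theta\le\theta'$ w.o.p. For large $n$ we have $2\kappa R^2\lambda_1b(\theta')\le1-\varepsilon$.

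Put $\alpha=\theta/\theta'$, so that $b(\theta)\le\alpha b(\theta')$. By (2),

$$\lambda_1u_j(\theta)\le(1-\alpha)\lambda_1u_j+\alpha F_j,\qquad F_j=(1-\gamma\theta')\lambda_1u_j+(1-\varepsilon)Z_j^2/2+1 .$$

The vector $F$ does not depend on $\theta$. By (11) and Jensen's inequality,

$$E\langle e^F\rangle\le W^{1-\gamma\theta'}e^{1+C_0\sqrt\ell}.$$

So $\log\langle e^F\rangle\le(1-\gamma\theta')\log W+C\sqrt\ell$, except with probability $e^{-\sqrt\ell}$. Hölder's inequality gives

$$\log W(\theta)\le(1-\alpha)\log W+\alpha\log\langle e^F\rangle .$$

Since $\alpha\le C\theta\ell$, the result follows. □

We now combine these lemmas. Call a step *short* if $\theta_k<\bar\theta_k$. Short steps will be needed for Algorithm 2.

**Lemma 10** *In the independent model, let each $\theta_k\in(0,\bar\theta_k]$ be a function of $(v^k,U^k)$, and let $M=\lceil\ell^{3/4}\rceil$. With probability at least $1-e^{-\sqrt\ell/2}$, every $k\le\log^5n$ with $t_k\ge C\log n$ satisfies*

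$$\theta_k\ge(1-C/\sqrt\ell)\,\min\big(\{\theta^\circ\}\cup\{\theta_i:\ k-M\le i\le k,\ \text{step }i\text{ is short}\}\big).$$

**Proof.** We apply each of Lemmas 6–9 at most once per iteration, conditionally on the past. The total failure probability is at most $e^{-\sqrt\ell/2}$, and we assume that no failure occurs.

After one phase the iterates are settled. We always have $\log W\le\lambda_1\beta\le\log n$, so after a second phase Lemma 9 gives $\log W\le C\ell^{3/2}$. Since $\sigma_j\ge\beta-u_j$, from then on

$$f(\lambda_1)\le\log n-\lambda_1\beta+\log W\le C_2\ell^{3/2}.$$

Let $\lambda^i$ and $\bar\lambda^i$ be the values of $\lambda(\theta_i)$ and $\lambda(\bar\theta_i)$ at iteration $i$. Both are at least $\lambda_1$. By Lemma 8, $f(\lambda^i)\le c_1\ell/2$ at the point $v^{i+1}$. Put $\alpha=c_1/(2C_2\sqrt\ell)$. By convexity, at the same point,

$$f\big(\alpha\lambda_1+(1-\alpha)\lambda^i\big)\le c_1\ell .$$

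Lemma 7 therefore yields

$$\bar\lambda^{i+1}\le(1+C_1/\ell)\big(\alpha\lambda_1+(1-\alpha)\lambda^i\big).$$

The right side is an affine function of $\lambda^i$ with slope in $[0,1-\alpha/2]$. If $C_3$ is large, this function maps $\lambda_2=(1+C_3/\sqrt\ell)\lambda_0$ to a number at most $\lambda_2$.

Consider the window $k-M\le i\le k$. Its steps have total length $o(1)$, so it lies after the two phases. Let $\Lambda$ be the largest of $\lambda_2$ and the values $\lambda^i$ at short steps of the window. Within the window,

$$(\lambda^{i+1}-\Lambda)^+\le(1-\alpha/2)(\lambda^i-\Lambda)^+ .$$

Also $(\lambda^{k-M}-\Lambda)^+\le C\log^4n$ by Lemma 6. Since $\alpha M\ge c\ell^{1/4}$, we get $\lambda^k\le\Lambda+1$. This gives the claim, because $R=1-\gamma+O(1/\ell)$ throughout the window. □

The last lemma converts step sizes into iteration counts, and it removes the assumption of independence.

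**Lemma 11** *Let $\theta_k$ be a fixed function of $(v^k,U^k)$. Let $J=J_n\to\infty$ and $1\le k_0=o(J\log^3n)$. Suppose that in the independent model the following holds, uniformly over starting points, outside an event of probability $o(1/(k_0J))$:*

$$t_{k_0}\ge C\log n,\qquad \tau_k=(1+o(1))/J\ \text{ for all }k\le k_0\text{ with }t_k\ge C\log n .$$

*Then under (H), $N(T)/(JT)\to1$ in probability, uniformly over starting points and over $T\ge\log^3n$.*

**Proof.** Put $G_k=-\log(1-\tau_k)$, so that $0\le G_k\le C\theta_k\le C$. In the independent model,

$$\sum_{k<k_0}E|G_k-1/J|\le C(\log n+k_0/J)=o(T).$$

For $k\ge k_0$, apply the assumption to the process restarted at $v^{k-k_0}$. This gives $E|G_k-1/J|=o(1/J)$, uniformly in $k$.

Under (H), the distribution of $v^k$ determines that of $(v^k,U^k)$, and hence those of $G_k$ and $v^{k+1}$. By induction, each $G_k$ has the same distribution as in the independent model. So for $N\le2JT$,

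$$E\Big|\sum_{k<N}G_k-N/J\Big|=o(T).$$

Apply Markov's inequality at $N=\lfloor(1\pm\epsilon)JT\rfloor$, for fixed $\epsilon\in(0,1)$. □

**Proof of Theorem 5.** Algorithm 1 takes no short steps. By Lemma 6, w.o.p. $t_{k_0}\ge C\log n$ for some fixed $k_0=O(\log^3n)$. Lemmas 6 and 10 give $\theta_k=(1+O(\ell^{-1/2}))\theta^\circ$ for all $k\le k_0$ with $t_k\ge C\log n$. The failure probability $O(e^{-\sqrt\ell/2})$ is smaller than every power of $1/\log n$. Thus Lemma 11 applies with $J=\omega$. □

## 6 An example with one exceptional iteration in $K$

The anticipated bound of [7] uses only the fact that (5) holds at a fixed fraction of the iterations. In that sense it cannot be improved, as the case $K=10$ of the next theorem shows. We choose the subspaces directly and do not claim that they come from one linear program.

**Theorem 12** *Let $2\le K\le\sqrt{\log n}$ and $T\ge\log n$. When $K$ does not divide $k$, let $U^k$ be a random subspace independent of the past. The remaining subspaces can be chosen so that they satisfy (5) and so that, with probability tending to 1, Algorithm 1 has*

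$$N(T)\ge c\,T\log n/K .$$

*This holds for either neighborhood and every starting point in it.*

**Proof.** At an exceptional iteration, let $I$ index the $\lceil n/\log^3n\rceil$ smallest components of $v$. Then $v_j\le2$ on $I$. Define $\theta'$ by

$$\max_{j\in I}D_j(\theta')/\theta'^2=3R^2\log n .$$

Then $\theta'=O(1/\ell)$. Define a vector $z$ by

$$z_j=\big(r_j^2+4D_j(\theta')/\theta'^2\big)^{1/2}\ \ (j\in I),\qquad z_j=\zeta r_j\ \ (j\notin I).$$

We have $\sum_{j\in I}z_j^2=o(n)$ and $\|r\|^2\ge(1-\gamma)^2n$. So some $\zeta\in[0,1]$ gives $\|z\|=\|r\|$. The vectors $p=(r+z)/2$ and $q=(r-z)/2$ are then orthogonal. Choose a $d$-dimensional subspace $U$ that contains $p$ and is orthogonal to $q$.

By (1), $\xi_j=D_j(\theta')/\theta'^2$ on $I$, and $\xi_j\le0$ elsewhere. Hence (5) holds and $\bar\theta=\theta'$. After the step, $\sigma_j=0$ for every $j\in I$.

Call the next $K$ iterations a *cycle*. It consists of $K-1$ random iterations and one exceptional iteration. W.o.p. all of its steps are $O(1/\ell)$, so by (6) the bound $v_j\le2$ persists on $I$. Let $t$ be $1/\log n$ plus the sum of the steps taken so far in the cycle. By (1) and (3), $\sigma_j\le Ct$ on $I$.

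At a random iteration, Lemma 2 and (3) give w.o.p.

$$c\,\theta^2\log n\le Ct+\theta .$$

The same inequality holds at the exceptional iteration, by the definition of its step. Indeed, the largest slack on its index set is at most the largest slack on $I$.

As $t\ge1/\log n$, we obtain $\theta\le C\sqrt t/\ell$. Thus $\sqrt t$ grows by at most $C/\ell$ per iteration. So w.o.p. the cycle lowers $\log\mu$ by at most $CK^2/\log n$. Call such a cycle good. Every cycle lowers $\log\mu$ by at most $K\log(1/\gamma)$.

Consider the first $cT\log n/K$ iterations, with $c$ small. Iteration 0 and the good cycles lower $\log\mu$ by at most $T/2$. The expected contribution of the other cycles is $o(T)$. Markov's inequality finishes the proof. □

## 7 The potential reduction algorithm

We now determine the effect of $\rho$ on Algorithm 2.

**Theorem 13** *Assume (H), and let $\rho=\rho_n\ge n+1$. For Algorithm 2,*

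$$\frac{N(T)}{\max\{\omega,\omega'\}\,T}\to1\quad\text{in probability as }n\to\infty,$$

*uniformly over starting points in $N_\infty^-(\beta)$ and over $T\ge\log^3n$.*

Put

$$\Phi=-\langle\log v\rangle,\qquad \eta=\frac{(1-\gamma)(\rho-n)}n,\qquad \Gamma_0=(1-\gamma)^4\kappa(1-2\kappa).$$

Since $\Phi=\langle w-\log(1+w)\rangle$ and $w\ge-\beta e$, we have $\Phi\le V\le C\Phi$. Let $\phi(\theta)$ be the value of $\Phi$ at $v(\theta)$. From $\psi=(\rho-n)\log\mu+n\Phi+\rho\log n$ we get

$$\frac1n\frac{d\psi}{d\theta}=-\frac\eta{1-\tau}+\phi'(\theta).\tag{14}$$

For every subspace, (2) gives $|\phi'|\le C\langle|w|+|\xi|\rangle\le C$ on $[0,\bar\theta]$. So Algorithms 1 and 2 generate the same iterates once $\rho\ge Cn$. In particular, Theorem 12 also applies to Algorithm 2 with the value of $\rho$ used in [7]. For smaller $\rho$ we need a sharper estimate.

**Lemma 14** *Fix $v\in N_\infty^-(\beta)$, and let $U$ be a random subspace. W.o.p., uniformly for $\theta\in[0,\bar\theta]$,*

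$$\phi'(\theta)=-\gamma V+2\Gamma(\theta)\theta^3+o(V+\theta^3+1/n),$$

*where $0\le\Gamma(\theta)\le C$. If $v$ is settled, then $\Gamma(\theta)=\Gamma_0+o(1)$.*

**Proof.** We have $\langle v'(\theta)\rangle=0$ and

$$1-\frac1{v(\theta)}=\frac wv+\frac{v(\theta)-v}{v\,v(\theta)} .$$

With $a=a(\theta)$ and $b=b(\theta)$ as in (2), this gives

$$\phi'(\theta)=a'V-b'\Big\langle\frac{\xi w}v\Big\rangle+\Big\langle\frac{(b'\xi-a'w)(b\xi+(1-a)w)}{v\,v(\theta)}\Big\rangle .\tag{15}$$

Here $\theta=O(1/\ell)$. Up to factors $1+O(\theta)$, the quantities $-a'$, $1-a$, $b$ and $b'$ equal $\gamma$, $\gamma\theta$, $\theta^2$ and $2\theta$.

Define $\Gamma(\theta)=\langle\xi^2/(v\,v(\theta))\rangle$. By (8),

$$\langle\xi^2/v\rangle\le C\langle g^4+v\rangle\le C .$$

So $\Gamma(\theta)\le C$ and $\langle|\xi w|/v\rangle\le C\sqrt V$. The last term of (15) is therefore

$$2\Gamma(\theta)\theta^3+O(\theta^4+\theta V+\theta^2\sqrt V).$$

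For the middle term, write

$$\hat\xi_j=\kappa(R^2-r_j^2)+\big[\kappa R^2(g_j^2-1)+(2\delta-1)\sqrt\kappa Rr_jg_j\big].$$

There are three contributions to $\langle\xi w/v\rangle$.

- Since $|R^2-r_j^2|\le C(|w_j|+V)$, the first part of $\hat\xi$ contributes $O(V)$.
- The bracketed terms are independent and centered, and $\sum_j(1+r_j^2)w_j^2/v_j^2\le CnV$. By Bernstein's inequality, w.o.p. they contribute $O(\sqrt{V/n}\,\log^2n)$.
- The difference $\xi-\hat\xi$ contributes at most $Cn^{-1/4}\langle|w|\rangle\le Cn^{-1/4}\sqrt V$.

The total error in the asserted formula is thus

$$O(\theta^4+\theta V+\theta^2\sqrt V+n^{-1/4}\theta\sqrt V).$$

Put $B=V+\theta^3+1/n$. Then $\theta^2\sqrt V\le\sqrt\theta\,B$ and $n^{-1/4}\theta\sqrt V\le n^{-1/4}B^{5/6}\le n^{-1/12}B$. Hence the error is $o(B)$.

Now let $v$ be settled, and put

$$\xi^0_j=(1-\gamma)^2\big[\kappa(g_j^2-1)-(2\delta-1)\sqrt\kappa g_j\big].$$

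Then $|\xi_j-\xi_j^0|\le C(|w_j|+o(1))(1+g_j^2)$. Also

$$\Big|\frac1{v_jv_j(\theta)}-1\Big|\le C(|w_j|+|w_j(\theta)|).$$

Both $Y$ and $Y(\theta)$ are $o(1)$, so Hölder's inequality gives $\Gamma(\theta)=\langle(\xi^0)^2\rangle+o(1)$. W.o.p. this average is within $o(1)$ of

$$E(\xi_1^0)^2=(1-\gamma)^4\big(2\kappa^2+(1-4\kappa)\kappa\big)=\Gamma_0 .\qquad\square$$

**Proof of Theorem 13.** We verify the assumption of Lemma 11 with $J=\max\{\omega,\omega'\}$. Put

$$\theta^*=\Big(\frac{2\eta}{3\Gamma_0}\Big)^{1/3}=\frac1{(1-\gamma)\omega'},\qquad \theta^\dagger=\min\{\theta^\circ,\theta^*\}.$$

We must show that $\theta_k=(1+o(1))\theta^\dagger$ after a bounded number of phases. We work on the events of Lemmas 6 and 14. If $\theta^*>\log^{-3}n$, we also work on the event of Lemma 10.

The derivative (14) is negative at 0. It is nonpositive at $\theta_k$, and it vanishes there if the step is short. Since $\eta\ge c/n$, Lemma 14 shows that short steps are at least $c\eta^{1/3}$. So every step is at least $c\min\{\log^{-2}n,\theta^*\}$. A bounded number of phases therefore takes at most

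$$k_0=O(\log^3n+\omega'\log n)=o(J\log^3n)$$

iterations.

If $\theta^*>\log^{-3}n$, then $k_0=O(\log^4n)$ and $J=O(\log^3n)$. Otherwise all the events that we use hold w.o.p., and $k_0J\le n$. In both cases the failure probability is $o(1/(k_0J))$.

After one phase the iterates are settled. Then Lemma 14, together with its integral, gives

$$2\Gamma_0\theta_k^3\le(1+o(1))(\eta+\gamma V_k),\quad\text{with asymptotic equality at short steps},\tag{16}$$

$$\Phi_{k+1}-\Phi_k=\theta_k\big[-\gamma V_k+\tfrac12\Gamma_0\theta_k^3+o(V_k+\eta)\big].\tag{17}$$

Suppose that $\eta\ge2\Gamma_0(\theta^\circ)^3$. Then $\theta^\dagger=\theta^\circ$, and short steps are at least $(1-o(1))\theta^\circ$ by (16). Lemmas 6 and 10 give the claim. So assume that $\eta<2\Gamma_0(\theta^\circ)^3$. Then $\eta=\Theta((\theta^\dagger)^3)=o(1)$.

*A closed recursion.* By (16), the bracket in (17) is at most $\eta/3-\gamma\Phi_k/2$. After one more phase, $\Phi_k$, $V_k$ and $\theta_k^3$ are therefore $O(\eta)$. After another, Lemma 6 gives $Y_k=O(\eta^{1/3})$. Hence

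$$|V_k-2\Phi_k|\le C\langle|w^k|^3\rangle\le CY_k^2\sqrt{V_k}=o(\eta).$$

Put $z_k=(\eta+2\gamma\Phi_k)/(2\Gamma_0)$, which is $\Theta(\eta)$. Relations (16) and (17) become

$$\theta_k^3\le z_k+o(\eta),\qquad \theta_k^3=z_k+o(\eta)\ \text{ at short steps},\tag{18}$$

$$z_{k+1}-z_k=\tfrac12\gamma\theta_k\big[3(\theta^*)^3+\theta_k^3-4z_k+o(\eta)\big].\tag{19}$$

*The upper bound on the steps.* By (18), the bracket in (19) is at most $3((\theta^*)^3-z_k)+o(\eta)$. After one phase, $z_k\le(\theta^*)^3+o(\eta)$. With (18) and Lemma 6, this gives $\theta_k\le(1+o(1))\theta^\dagger$.

*The lower bound on the steps.* We claim that

$$\theta_k^3\ge\min\{z_k,(\theta^\circ)^3\}-o(\eta).\tag{20}$$

If $\theta^*\le\log^{-3}n$, then every step is short, because $\bar\theta_k\ge c/\log^2n$. So (20) follows from (18). Otherwise, (19) shows that $z$ changes by $O(M\eta/\ell)=o(\eta)$ over the window of Lemma 10. Then (20) follows from that lemma and (18).

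Put $\Delta_k=((\theta^\dagger)^3-z_k)^+$. Substitute (20) in (19), treating the cases $z_k\le(\theta^\dagger)^3$ and $z_k>(\theta^\dagger)^3$ separately. In both cases,

$$\Delta_{k+1}\le(1-\tfrac32\gamma\theta_k)\Delta_k+\theta_k\,o(\eta).$$

After a last phase, $\Delta_k=o(\eta)$. Now (20) gives $\theta_k\ge(1-o(1))\theta^\dagger$, and Lemma 11 completes the proof. □

Under (H), then, the choice $\rho=n+\Theta(n^2)$ in [7] is much larger than necessary, but $\rho-n$ cannot be small. The optimal order $T\sqrt{\log n}$ holds exactly when $\rho-n=\Omega(n/\log^{3/2}n)$. The bound $O(T\log n)$ holds exactly when $\rho-n=\Omega(n/\log^3n)$. The value $\rho=n+\sqrt n$, familiar from worst-case analysis, gives $\Theta(n^{1/6}T)$ iterations.
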